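# Reduced rank regression with an understated rank: What does empirical likelihood estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-constrained maximum empirical likelihood estimator (MELE) is studied in fixed dimension when the working rank $r\ge1$ is below the true rank. A dichotomy is proved for mean regression with elliptical data of finite variance and a gap after the $r$th canonical correlation. If the radial variable is bounded or has a rapidly varying tail, the MELE converges to the target of classical reduced rank regression. Otherwise it converges in probability to no matrix at all. Outside the elliptical family, an arbitrarily small contamination can make it discard the strongest canonical pair. For median regression, the limiting criterion is found explicitly for elliptical data with an unbounded, rapidly varying radial variable and uncorrelated errors. With two responses, rank one and weak non-orthogonal signals, it selects the longer diagonal of the parallelogram spanned by the standardized coefficient vectors, instead of the leading singular vector.

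*Keywords:* Canonical correlation; Empirical likelihood; Median regression; Misspecification; Rapid variation

## 1. Introduction

Reduced rank regression goes back to Anderson (1951). It relates $q$ responses $y$ to $p$ predictors $x$ through
$$y=\alpha+B^{T}x+e,\qquad \operatorname{rank}(B)\le r. \tag{1}$$
The constraint is often imposed for parsimony, with no belief that it holds exactly. For the classical estimator this causes no difficulty of interpretation (Izenman, 1975; Anderson, 2002). Let $\Sigma$ be the covariance matrix of $z=(x^T,y^T)^T$, and let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations. If $\rho_r>\rho_{r+1}$, the classical estimator converges to
$$B_{(r)}=\Sigma_{xx}^{-1/2}\big[\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}\big]_r\,\Sigma_{yy}^{1/2}, \tag{2}$$
where $[\cdot]_r$ is the truncated singular value decomposition of Eckart and Young (1936).

Feng, Lian and Zhu (2016) imposed the rank constraint on an empirical likelihood (Owen, 1988; Qin and Lawless, 1994). Their approach accommodates non-smooth criteria such as quantile regression, and it supplies a test of the rank. Its asymptotic normality theory describes the MELE around a true parameter that obeys the constraint. In this paper we ask what the MELE estimates when $r$ is too small.

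Existing work on misspecified empirical likelihood does not answer this. For smooth estimating functions that are unbounded in every direction, Schennach (2007) showed that the estimator is not root-$n$ consistent for any value. That result does not say whether a limit exists or what it is. Ghosh and Chaudhuri (2019) studied one false scalar equation at a fixed parameter. Under conditions that include stability of the sample extremes, they showed that one extreme observation receives a large weight, and they found the order of the likelihood ratio. The same mechanism operates here. However, the equations are matrix valued, and the likelihood is also maximized over a non-convex set, so the extremes decide which directions are discarded.

Our main result, Theorem 2, settles the question for mean regression under every elliptical law with finite nonsingular covariance and $\rho_r>\rho_{r+1}>0$. The MELE has a limit if and only if the radial variable is bounded or has a rapidly varying tail, and the limit is then $B_{(r)}$. Thus it converges for normal data and fails to converge for every multivariate $t$ distribution with finite variance. Theorem 3 shows that the median equations can lead to a different low-rank matrix, even for normal data, where conditional means and medians coincide.

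Section 2 reduces the problem to a geometric one for samples with a limit shape. Section 3 treats mean and median regression under elliptical laws. Section 4 gives examples and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2. Empirical likelihood with an understated rank

Let $z_1,\dots,z_n$ be i.i.d. with law $P$, and keep $p,q,r$ fixed. Write $\theta=(\alpha,B)$. The estimating functions for mean regression and for $\tau$th quantile regression, $0<\tau<1$, are
$$g(z,\theta)=\binom{1}{x}(y-\alpha-B^Tx)^T \tag{3}$$
and
$$g(z,\theta)=\binom{1}{x}\varphi(y-\alpha-B^Tx)^T, \tag{4}$$
where $\varphi(u)=\tau-I\{u\le0\}$ acts coordinatewise. The MELE $(\hat\alpha,\hat B)$ is any measurable maximizer, subject to $\operatorname{rank}(B)\le r$, of
$$EL(\theta)=\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_ig(z_i,\theta)=0\Big\}.$$
The statistic for testing the rank is $T_n=-2\log EL(\hat\theta)$.

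We use the following conditions.

**(C1)** The covariance matrix $\Sigma$ is finite and nonsingular. Since $\hat B$ is unaffected by translation, we take $Ez=0$.

**(C2)** For some $c_n\to\infty$, the set $\{z_1/c_n,\dots,z_n/c_n\}$ converges in probability, in the Hausdorff metric, to a compact convex set $K$ with the origin in its interior.

**(C3)** Every nonzero linear combination of $z$ has a continuous, strictly increasing distribution function.

The set $K$ is the limit shape of the sample; see Kinoshita and Resnick (1991).

For mean regression, put $\mathcal B(S)=S_{xx}^{-1}S_{xy}$ and
$$\gamma_K(M)=\inf\Big\{\sum_j\mu_j:\ M=\sum_j\mu_jk_jk_j^T,\ \mu_j\ge0,\ k_j\in K\Big\},$$
with $\inf\emptyset=\infty$. Consider the problem
$$\Gamma_K=\min\{\gamma_K(M):\ \operatorname{rank}(\Sigma+M)_{xy}\le r\}, \tag{5}$$
and let $\mathcal S_K$ be the set of matrices $\mathcal B(\Sigma+M)$ obtained from its minimizers.

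For quantile regression, let $\alpha(B)$ be the vector of $\tau$th quantiles of $y-B^Tx$, and put $D(B)=E[x\,\varphi(y-\alpha(B)-B^Tx)^T]$. Let $H(B)$ be the convex hull of the matrices $\xi w^T$ such that $w\in\{\tau,\tau-1\}^q$ and, for some $\eta$,
$$(\xi,\eta)\in K,\qquad w_k(\eta_k-\beta_k^T\xi)\ge0\quad(k=1,\dots,q). \tag{6}$$
Here $\beta_k$ is the $k$th column of $B$. Define $\Gamma(B)=\inf\{a>0:-D(B)\in aH(B)\}$.

**Theorem 1.** *Assume (C1) and (C2). The following limits hold in probability.*

*(a) For the mean equations, $c_n^2T_n/(2n)\to\Gamma_K$ and $\operatorname{dist}(\hat B,\mathcal S_K)\to0$.*

*(b) For the quantile equations, under (C3) as well, $c_nT_n/(2n)\to\min_{\operatorname{rank}(B)\le r}\Gamma(B)$, and the distance from $\hat B$ to the set of minimizers tends to zero.*

In words, the likelihood meets a false constraint by moving a vanishing amount of mass to extreme observations. The MELE is the matrix for which this is cheapest. No compactness of the parameter space is assumed.

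## 3. Mean regression and median regression

In this section $z=R\,\Sigma^{1/2}U$ is elliptical. The vector $U$ is uniform on the unit sphere of $\mathbb R^d$, $d=p+q$, and $R>0$ is independent of $U$ with $ER^2=d$. Write $\bar F(t)=P(R>t)$ and $c_n=\inf\{t:\bar F(t)\le1/n\}$. The relevant tail condition is the following.

**(R)** Either $R$ is bounded, or $\bar F(ct)/\bar F(t)\to0$ as $t\to\infty$ for every $c>1$.

This is Gnedenko's (1943) condition for relative stability of sample maxima.

### 3.1. Mean regression

**Theorem 2.** *Let $z$ be elliptical and satisfy (C1). Suppose that $r\ge1$ and $\rho_r>\rho_{r+1}>0$, and use the equations (3).*

*(a) If (R) holds, then $\hat B\to B_{(r)}$ in probability. If $R$ is bounded, $T_n/n$ converges almost surely to a positive constant. If $R$ is unbounded,*
$$\frac{c_n^2}{4n}\,T_n\to\sum_{j>r}\frac{\rho_j}{1-\rho_j}\quad\text{in probability.} \tag{7}$$

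*(b) If (R) fails, there is no matrix $B^*$ such that $\hat B\to B^*$ in probability.*

Part (a) is an Eckart–Young theorem for empirical likelihood. The optimal weights depend on the radial law, but the limiting regression matrix does not.

### 3.2. Median regression

Let $y=B_0^Tx+e$, where $(x,e)$ is spherical with identity covariance. This is the general elliptical model with uncorrelated errors, after standardizing $x$ and rescaling each response. For a candidate $B$, let $\Delta_k$ be the $k$th column of $B_0-B$, and put $\delta_k=\Delta_k/(1+|\Delta_k|^2)^{1/2}$. For $\omega\in\{-1,1\}^q$ define
$$N_\omega(\xi)=\Big\{|\xi|^2+\sum_k(\omega_k\Delta_k^T\xi)_+^2\Big\}^{1/2}.$$

**Theorem 3.** *In this model, let $R$ be unbounded and satisfy (R). Use the equations (4) with $\tau=1/2$.*

*(a) The conclusion of Theorem 1(b) holds with*
$$\Gamma(B)=E|x_1|\,\min\Big\{\sum_\omega N_\omega(\xi_\omega):\ \sum_\omega\xi_\omega\omega^T=(\delta_1,\dots,\delta_q)\Big\}. \tag{8}$$

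*(b) Let $q=2$, $r=1$ and $B_0=\epsilon(b_1,b_2)$, where $b_1,b_2$ are linearly independent and $b_1^Tb_2\ne0$. Let $b$ be the longer of $b_1+b_2$ and $b_1-b_2$. There is $\epsilon_0>0$, depending only on $b_1,b_2$, such that for each fixed $\epsilon\in(0,\epsilon_0)$,*
$$\hat B\to\frac{bb^T}{|b|^2}B_0\quad\text{in probability.}$$

In the setting of part (b), the mean equations give the projection of $B_0$ on its leading left singular vector, by Theorem 2. The two limits agree only when $|b_1|=|b_2|$.

## 4. Examples

**Example 1 (tails).** For normal data $c_n^2\sim2\log n$, so (7) gives
$$T_n\sim\frac{2n}{\log n}\sum_{j>r}\frac{\rho_j}{1-\rho_j}.$$
By comparison, the normal theory likelihood ratio statistic grows like $-n\sum_{j>r}\log(1-\rho_j^2)$.

Condition (R) fails for the multivariate $t$ distribution, however many degrees of freedom it has. It is not a moment condition. It holds for lognormal $R$, which has no exponential moment. It fails for every unbounded $R$ supported on a geometric progression, although such an $R$ can have all exponential moments.

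**Example 2 (contamination).** Let $p=q=2$ and $r=1$. Let $\Sigma_0$ have identity diagonal blocks and off-diagonal block $\operatorname{diag}(0.8,0.4)$. With coordinates ordered as $(x_1,x_2,y_1,y_2)$, take
$$P=(1-\epsilon)N(0,\Sigma_0)+\epsilon N(0,\Psi),\qquad\Psi=\operatorname{diag}(5,2,5,2),\qquad0<\epsilon<1/2.$$
Since $\Psi-\Sigma_0$ is positive definite, (C2) holds with $K=\{k:k^T\Psi^{-1}k\le1\}$.

Standardize by $\Psi$. Then $\Sigma_{xy}=(1-\epsilon)\operatorname{diag}(0.16,0.2)$, and $\gamma_K(M)=\operatorname{tr}M\ge2\|M_{xy}\|_F$ for positive semidefinite $M$. By the Eckart–Young theorem, the unique solution of (5) cancels the entry $(1,1)$ and involves only $x_1$ and $y_1$. In the original coordinates,
$$\hat B\to\operatorname{diag}\Big(0,\frac{0.4(1-\epsilon)}{1+\epsilon}\Big),\qquad\text{whereas}\qquad B_{(1)}=\operatorname{diag}\Big(\frac{0.8(1-\epsilon)}{1+4\epsilon},0\Big).$$
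However small $\epsilon$ is, the MELE eventually keeps the weak canonical pair and discards the strong one.

**Example 3 (mean against median).** In Theorem 3(b), take normal data with $b_1=(1,0)^T$ and $b_2=(0.05,0.8)^T$. The limiting index from the mean equations makes an angle of about $6^\circ$ with the first axis. The one from the median equations makes an angle of about $37^\circ$. The conditional means and medians are identical in this model.

## 5. Discussion

When the rank is understated, the MELE for mean regression is a consistent low-rank summary under the assumptions of Theorem 2(a). Theorem 2(b) and Example 2 show how much this depends on the tails, which the classical estimator does not. Passing to the median equations does not remove the role of extreme observations, since they remain unbounded in $x$.

The results are limits for a fixed distribution. They give no rate of convergence, and no claim is made about the sample sizes at which they become visible. Median regression with bounded or heavy-tailed elliptical data is not covered, and neither is the combination of mean and median equations.

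## Appendix A. Proofs

### A.1. Preliminaries

Put $\psi(t)=t-1-\log t$ and $J_n(t)=n^{-1}\sum_i\psi(t_i)$. Call $t\in(0,\infty)^n$ *admissible* if $\sum_it_ig(z_i,\theta)=0$ for some $\theta$ with $\operatorname{rank}(B)\le r$. Admissibility is unchanged by rescaling $t$, and the best rescaling has $\sum_it_i=n$. Hence
$$T_n/(2n)=\min\{J_n(t):t\text{ admissible}\}.$$
We write $\hat t$ for the minimizer associated with $\hat\theta$.

For the mean equations, let $S_n(t)$ be the covariance matrix of the sample under weights proportional to $t$. Once the sample covariance matrix is nonsingular, $t$ is admissible exactly when $\operatorname{rank}S_n(t)_{xy}\le r$, and then $B=\mathcal B(S_n(t))$. For the quantile equations, the admissible vectors are the positive vectors in finitely many subspaces. In both cases the minimum is attained whenever an admissible vector exists, because $J_n$ has compact sublevel sets.

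Call a sequence of samples with $n\to\infty$ *regular* if its empirical distributions converge to $P$ weakly and in second moment. Then $|z|^2$ is uniformly integrable under them. I.i.d. samples are almost surely regular. To prove convergence in probability, we may pass to subsequences along which (C2) holds almost surely.

For $L>1$, split $t_i=t_i^0+t_i^1$ with $t_i^0=\min(t_i,L)$. Since $\psi''\ge L^{-2}$ on $(0,L]$ and $\psi'\ge1-L^{-1}$ on $[L,\infty)$,
$$J_n(t)\ge\frac1{2L^2n}\sum_i(t_i^0-1)^2+\Big(1-\frac1L\Big)\frac1n\sum_it_i^1. \tag{9}$$
If $J_n(t)\to0$ along a regular sequence, (9) and uniform integrability give
$$n^{-1}\sum_i|t_i^0-1|\,(1+|z_i|^2)\to0. \tag{10}$$

### A.2. Proof of Theorem 1

Part (a) follows from the next proposition, whose extra generality is needed for Theorem 2(b). Under (C2), its condition (N) holds because $\gamma_K$ is finite on all positive semidefinite matrices.

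**Proposition A.1.** *Consider a deterministic regular sequence with $\{z_i/c_n\}\to K$, where $c_n\to\infty$ and $K$ is compact. Suppose that*

*(N) the cone $\{\gamma_K<\infty\}$ has an interior point $M_0$ with $(M_0)_{xy}=0$.*

*Then, for the mean equations, the MELE exists for large $n$, $c_n^2T_n/(2n)\to\Gamma_K$, and $\operatorname{dist}(\hat B,\mathcal S_K)\to0$.*

*Proof.* The function $\gamma_K$ is the gauge of the compact convex hull of $\{0\}\cup\{kk^T:k\in K\}$, so its sublevel sets are compact. For large $a$, the matrix $aM_0-\Sigma$ has finite gauge and is feasible in (5). Thus $\Gamma_K$ is finite and attained, say at $M$.

*Upper bound.* Since $M_0$ is an interior point, it is a combination, with strictly positive coefficients, of finitely many $kk^T$ that span the symmetric matrices. Therefore
$$M+\epsilon M_0=\sum_j\mu_jk_jk_j^T,\qquad\mu_j>0,\qquad\sum_j\mu_j\le\Gamma_K+C\epsilon,$$
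where the $k_jk_j^T$ span and $C$ does not depend on $\epsilon$. Choose observations with $z_{i(j)}/c_n\to k_j$. For $\mu'$ near $\mu$, put
$$t_i=1+nc_n^{-2}\sum_j\mu_j'I\{i=i(j)\}.$$
Then $S_n(t)\to\Sigma+\sum_j\mu_j'k_jk_j^T$ uniformly in $\mu'$, and the limit is a surjective affine function of $\mu'$. Restrict $\mu'-\mu$ to a subspace on which this function is bijective. Brouwer's theorem then gives $\mu_n'\to\mu$ with $S_n(t)=\Sigma+M+\epsilon M_0$ exactly.

These weights are admissible. Since $\psi(t)\le t-1$ for $t\ge1$, they satisfy $c_n^2J_n(t)\le\sum_j\mu'_{n,j}$. Letting $\epsilon\to0$ gives $\limsup c_n^2J_n(\hat t)\le\Gamma_K$.

*Lower bound.* Put $\mu_i=c_n^2\hat t_i^1/n$. By (9), $\sum_i\mu_i\le c_n^2J_n(\hat t)/(1-L^{-1})$. The weights $\hat t^1/n$ therefore have total mass $O(c_n^{-2})$ and contribute $O(c_n^{-1})$ to the mean. With (10), this gives
$$S_n(\hat t)=\Sigma+\sum_i\mu_i(z_i/c_n)(z_i/c_n)^T+o(1).$$
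Hence every subsequence has a further subsequence along which $S_n(\hat t)\to\Sigma+M'$. The matrix $M'$ is feasible in (5) and does not depend on $L$. Letting $L\to\infty$ gives $\gamma_K(M')\le\liminf c_n^2J_n(\hat t)$ along that subsequence. So $M'$ solves (5), and $\hat B\to\mathcal B(\Sigma+M')\in\mathcal S_K$. ∎

*Proof of part (b): upper bound.* Fix $B$ of rank at most $r$, and let $\varphi_i=\varphi(y_i-\alpha(B)-B^Tx_i)$. Call a generator $\xi w^T$ of $H(B)$ *strict* if (6) holds with strict inequalities.

For each $w$, the set (6) is convex with nonempty interior, so strict generators are dense among all generators. Every small $\xi$ is allowed with every $w$, so $H(B)$ is a neighbourhood of zero. Given $\epsilon>0$, subtract from $-D(B)$ a small multiple of the sum of a spanning family of strict generators, and represent the remainder by strict generators. This gives
$$-D(B)=\sum_j\mu_j\xi_jw_j^T,\qquad\mu_j>0,\qquad\sum_j\mu_j\le\Gamma(B)+\epsilon,$$
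where the $\xi_jw_j^T$ are strict and span $\mathbb R^{p\times q}$.

Choose observations with $z_{i(j)}/c_n\to(\xi_j,\eta_j)$. Then $\varphi_{i(j)}=w_j$ with probability tending to one. The same argument shows that all $2^q$ values of $\varphi_i$ have positive probability, so $E\varphi_i\varphi_i^T$ is nonsingular. Put
$$t_i=1+a^T\varphi_i+nc_n^{-1}\sum_j\mu_j'I\{i=i(j)\}.$$
Finite variance and (C2) imply $c_n=o(\sqrt n)$, so $n^{-1}\sum_i\varphi_i=o_P(c_n^{-1})$. The equations $\sum_it_i\varphi_i=0$ therefore determine $a$ as an affine function of $\mu'$, of order $O_P(c_n^{-1})$.

After this substitution, $n^{-1}\sum_it_ix_i\varphi_i^T$ is affine in $\mu'$ and converges to $D(B)+\sum_j\mu_j'\xi_jw_j^T$. By surjectivity it has a zero $\mu_n'\to\mu$. Since $\psi'\le1$, the resulting admissible weights satisfy
$$J_n(t)\le c_n^{-1}\sum_j\mu'_{n,j}+O_P(c_n^{-2}).$$
Thus $c_nJ_n(\hat t)\le\inf_{\operatorname{rank}(B)\le r}\Gamma(B)+o_P(1)$.

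*Lower bound.* Pass to a subsequence along which this bound and (C2) hold almost surely. We first show that $\hat\theta$ is bounded. Let $r_{ik}=y_{ik}-\hat\alpha_k-\hat\beta_k^Tx_i$. The estimating equations imply
$$\min(\tau,1-\tau)\sum_i\hat t_i|r_{ik}|\le\sum_i\hat t_ir_{ik}\varphi(r_{ik})=\sum_i\hat t_iy_{ik}\varphi(r_{ik})\le\sum_i\hat t_i|y_{ik}|.$$
The right side is $O(n)$, by (9) and $\max_i|y_{ik}|=O(c_n)$. Hence $n^{-1}\sum_i\hat t_i^0|\hat\alpha_k+\hat\beta_k^Tx_i|=O(1)$. By (10) and (C1), this average is eventually at least a positive constant times $|(\hat\alpha_k,\hat\beta_k)|$.

Take a further subsequence with $\hat\theta\to\theta=(\alpha,B)$. Hyperplanes have probability zero, so (10) gives $n^{-1}\sum_i\hat t_i^0g(z_i,\hat\theta)\to Eg(z,\theta)$. The weights $\hat t^1$ contribute $o(1)$ to the intercept equations, and so $\alpha=\alpha(B)$.

With $\mu_i=c_n\hat t_i^1/n$, the remaining equations give
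$$\sum_i\mu_i\,(x_i/c_n)\,\varphi(y_i-\hat\alpha-\hat B^Tx_i)^T\to-D(B).$$
Every limit point of the matrices multiplying the $\mu_i$ is a generator of $H(B)$. By (9), on letting $L\to\infty$, we get $\Gamma(B)\le\liminf c_nJ_n(\hat t)$. Together with the upper bound, this proves part (b), including attainment of the minimum. ∎

### A.3. Proof of Theorem 2

The mean MELE is equivariant under separate nonsingular transformations of $x$ and $y$. We may therefore assume that $\Sigma_{xx}$ and $\Sigma_{yy}$ are identity matrices and that $\Sigma_{xy}$ is diagonal with entries $\rho_j$. Let $r+s$ be the rank of $\Sigma_{xy}$, and let $\mathcal J=\{r+1,\dots,r+s\}$. For $j\le r+s$, put
$$u_j=\frac{x_j-y_j}{\sqrt{2(1-\rho_j)}},\qquad v_j=\frac{x_j+y_j}{\sqrt{2(1+\rho_j)}},$$
so that
$$2x_jy_j=(1+\rho_j)v_j^2-(1-\rho_j)u_j^2. \tag{11}$$
These variables and the remaining coordinates of $z$ form a vector $\zeta$ distributed as $RU$. Lengths, traces and orthogonality below refer to the coordinates $\zeta$.

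Let $e_j$ be the unit vector along the $u_j$ axis. Put $m_j=2\rho_j/(1-\rho_j)$ and $m=\sum_{j\in\mathcal J}m_j$. For a linear form $\ell$, let $S[\ell]$ be its variance under the covariance matrix $S$.

**Lemma A.2.** *Let $S$ be positive definite with $\operatorname{rank}S_{xy}\le r$. There are orthonormal coordinates $(\zeta',\zeta'')$, with $\zeta'=(u_j',v_j')_{j\in\mathcal J}$, and numbers $\sigma_j\in[\rho_j,1)$ such that*
$$(1+\sigma_j)S[v_j']=(1-\sigma_j)S[u_j'],\qquad j\in\mathcal J. \tag{12}$$
*If $\sigma_j=\rho_j$ for all $j\in\mathcal J$, and $S$ is block diagonal in $(\zeta',\zeta'')$ with second block a multiple of the identity, then $\mathcal B(S)=B_{(r)}$.*

*Proof.* Choose a subspace $\mathcal A\subset\ker S_{xy}$ of dimension $q-r$. Let $\sigma_{r+1}\ge\sigma_{r+2}\ge\cdots$ be the singular values of $\Sigma_{xy}$ restricted to $\mathcal A$, with canonical variates $(x_j',y_j')$. Cauchy interlacing gives $\sigma_j\ge\rho_j$. Define $u_j',v_j'$ from these variates as above. Since $x_j'$ and $y_j'$ are uncorrelated under $S$, (11) gives (12).

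Now assume the additional conditions, with second block $aI$, $a>0$. For $j>r+s$, the variates $x_j',y_j'$ are linear forms in $\zeta''$. Their covariance under $S$ is both $a\sigma_j$ and zero, so $\sigma_j=0$. Consequently $\sum_j\sigma_j^2=\sum_{j>r}\rho_j^2$.

This is the least possible trace of $\Sigma_{yx}\Sigma_{xy}$ on a subspace of dimension $q-r$. Since $\rho_r>\rho_{r+1}$, it forces $\mathcal A$ to be the span of the last $q-r$ coordinate vectors. Thus $\zeta'$ spans the same linear forms as $(x_j,y_j)_{j\in\mathcal J}$.

For $k\le r$, the residual $y_k-\rho_kx_k$ is then a form in $\zeta''$. Its covariance with $x$ under $S$ is $a$ times that under $\Sigma$, which is zero. For $k>r$, $y_k$ is uncorrelated with $x$ under $S$ by the choice of $\mathcal A$. Hence $S_{xy}=S_{xx}B_{(r)}$. ∎

#### Part (a), unbounded $R$

Condition (R) gives $n\bar F(ac_n)\to0$ for $a>1$, and $nP(ac_n<R\le a'c_n)\to\infty$ for $0<a<a'<1$. So (C2) holds with $K$ the unit ball, and $\gamma_K(M)=\operatorname{tr}M$ on positive semidefinite matrices.

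Let $M$ be positive semidefinite and feasible in (5), and apply Lemma A.2 to $S=\Sigma+M$. Since $S[v_j']\ge1$, (12) gives
$$M[u_j']\ge\frac{2\sigma_j}{1-\sigma_j}\ge m_j.$$
Thus $\operatorname{tr}M\ge m$. The matrix $\sum_{j\in\mathcal J}m_je_je_j^T$ is feasible and attains this bound.

Equality forces $\sigma_j=\rho_j$ for $j\in\mathcal J$, and it forces $M$ to be supported on the coordinates $u'$. The second part of Lemma A.2 then applies. Therefore
$$\Gamma_K=m,\qquad\mathcal S_K=\{B_{(r)}\}, \tag{13}$$
and Theorem 1(a) completes this case.

#### Part (a), bounded $R$

Here the limiting weights can have a singular component, as is familiar for Burg's entropy (Borwein and Lewis, 1993). Let $\bar R$ be the essential supremum of $R$. Note that $d\ge2s+2$, because $r\ge1$.

*Step 1: a candidate solution.* On the box $0\le\lambda_j\le\{\bar R^2(1-\rho_j)\}^{-1}$, $j\in\mathcal J$, define
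$$\phi_\lambda=1+\sum_{j\in\mathcal J}\lambda_j\{(1+\rho_j)v_j^2-(1-\rho_j)u_j^2\},\qquad\Lambda(\lambda)=E\log\phi_\lambda.$$
We have $\phi_\lambda\ge1-\sum_{j\in\mathcal J}u_j^2/R^2$. This lower bound has a beta distribution with first parameter $(d-s)/2>1$, so its reciprocal is integrable. Hence $\Lambda$ is continuously differentiable on the box.

When $\lambda_j=0$, exchanging $u_j$ and $v_j$ shows that $\partial_j\Lambda=2\rho_jE(u_j^2/\phi_\lambda)>0$. Fix a maximizer $\lambda$. It has all $\lambda_j>0$, and $I^*=\Lambda(\lambda)>0$. Moreover $\partial_j\Lambda\ge0$, with equality unless $\lambda_j$ is at its upper endpoint.

Put $h=1/\phi_\lambda$ and $\pi_j=\partial_j\Lambda/\{\bar R^2(1-\rho_j)\}$. Let $Q^*$ be the measure $hP$ plus mass $\pi_j/2$ at each of $\pm\bar Re_j$, $j\in\mathcal J$. Let $f$ be the vector of all functions $y_k$ and $x_jy_k$ with $k>r$. The choice of $\pi_j$ and invariance under coordinate sign changes give $\int f\,dQ^*=0$.

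The atoms of positive mass lie in $\{\phi_\lambda=0\}$, so $\int\phi_\lambda\,dQ^*=1$. Since $\phi_\lambda-1$ is a linear combination of components of $f$, the measure $Q^*$ has mass one. It follows that $E\psi(h)+\sum_j\pi_j=I^*$.

*Step 2: upper bound.* Let $N_j$ be the $\epsilon$-neighbourhood of $\{\pm\bar Re_j\}$, and put $h_\epsilon=h+\sum_j\pi_jI_{N_j}/P(N_j)$. Then $E\psi(h_\epsilon)\le I^*$, and $Eh_\epsilon f\to0$ as $\epsilon\to0$.

The matrix $Eff^T$ is nonsingular. Define $t_i=h_\epsilon(\zeta_i)-a_n^Tf(\zeta_i)$, with $a_n$ chosen so that $\sum_it_if(\zeta_i)=0$. Almost surely, $a_n$ converges to a vector that tends to zero with $\epsilon$.

The function $f$ is bounded, $h$ is bounded away from zero, and $\psi$ is Lipschitz away from zero. For small $\epsilon$ and large $n$, the weights are therefore positive and admissible. Letting $\epsilon\to0$ gives $\limsup J_n(\hat t)\le I^*$ almost surely.

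*Step 3: identification.* Let $Q$ be a weak limit point of the probability measures $n^{-1}\sum_i\hat t_i\delta_{\zeta_i}$, and work along the corresponding subsequence. From $-\log(t\phi)\ge1-t\phi$ we obtain
$$E\log\phi+1-\int\phi\,dQ\le\liminf J_n(\hat t)\le I^* \tag{14}$$
for every positive continuous $\phi$ on the support of $P$. Adding a constant that tends to zero extends (14) to nonnegative $\phi$.

Taking $\phi=1+a\ell^2$, with $\ell$ a nonconstant affine function and $a\to\infty$, shows that $Q$ is not concentrated on a hyperplane. Its covariance matrix $S$ is thus positive definite, and $\operatorname{rank}S_{xy}\le r$. Apply Lemma A.2, let $\bar v_j=\int v_j'\,dQ$, and put
$$\phi_0=1+\sum_{j\in\mathcal J}\lambda_j\{(1+\rho_j)(v_j'-\bar v_j)^2-(1-\rho_j)u_j'^2\}\ge0.$$
By (12),
$$\int\phi_0\,dQ\le1-\sum_{j\in\mathcal J}\lambda_j(\sigma_j-\rho_j)(S[u_j']+S[v_j'])\le1. \tag{15}$$

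Under $P$, given $R$ and $u'$, the vector $v'$ has density proportional to $(R^2-|u'|^2-|v'|^2)^{(d-2s-2)/2}$ on a centred ball. This density is radially nonincreasing. Anderson's (1955) inequality says that, for such a density, the probability of a symmetric convex set cannot increase when the set is translated.

Hence $\sum_j\lambda_j(1+\rho_j)(v_j'-\bar v_j)^2$ is conditionally stochastically larger than its value at $\bar v=0$. Its conditional mean is strictly larger if $\bar v\ne0$. Therefore $E\log\phi_0\ge I^*$, with equality only if $\bar v=0$.

Comparison with (14) and (15) shows that all these inequalities are equalities. In particular $J_n(\hat t)\to I^*$, $\bar v=0$, and $\sigma_j=\rho_j$ for $j\in\mathcal J$.

Now insert $\phi_0(1+\epsilon\chi)$ in (14), with $\chi$ continuous, and differentiate at $\epsilon=0$. This gives $\phi_0Q=P$. Thus $Q=P/\phi_0$ on $\{\phi_0>0\}$, while $\zeta''=0$ at the zeros of $\phi_0$ in the support of $P$. So $Q$ is invariant under orthogonal transformations of $\zeta''$, and Lemma A.2 gives $\mathcal B(S)=B_{(r)}$. This holds for every limit point $Q$, which proves part (a).

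#### Part (b)

*Step 1: scales with finitely many isolated extremes.* Since (R) fails, there are $c>1$, $\epsilon_1\in(0,1)$ and $t_l\to\infty$ with $\bar F(ct_l)\ge\epsilon_1\bar F(t_l)>0$. Finite variance makes $A_l=\sup_{t\ge ct_l}t\bar F(t)$ finite. Choose $h_l\ge ct_l$ with $h_l\bar F(h_l)\ge A_l/2$. Then
$$\bar F(4h_l)\le\tfrac12\bar F(h_l),\qquad\bar F(h_l/c)\le(2c/\epsilon_1)\bar F(h_l). \tag{16}$$
The first inequality follows from the definition of $A_l$, and so does the second when $h_l/c\ge ct_l$. Otherwise $h_l<c^2t_l$, and we use $\bar F(h_l/c)\le\bar F(t_l)\le A_l/(\epsilon_1ct_l)$.

Take $n_l=\lceil1/\bar F(h_l)\rceil$ and fix $\delta>0$. By (16) and the pigeonhole principle, there are $a_l\ge h_l$ for which $n_lP(a_l<R\le(1+\delta)a_l)$ is bounded away from zero. Also $n_l\bar F(h_l/c)$ is bounded.

Fix unit vectors $k_1,\dots,k_N$. Consider the event that $N$ observations have length above $a_l$ and satisfy $|\zeta_{i(j)}/a_l-k_j|\le2\delta$, $j=1,\dots,N$, while all the others have length at most $h_l/c$. Its probability is at least
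$$\binom{n_l}{N}\Big(\frac{C_1}{n_l}\Big)^N\Big(1-\frac{C_2}{n_l}\Big)^{n_l-N}$$
for positive constants $C_1,C_2$. This stays bounded away from zero.

*Step 2: a consequence of convergence.* Suppose that $\hat B\to B^*$ in probability. Let $K_0$ be a compact subset of the unit sphere, and take the $k_j$ to be a $\delta$-net of $K_0$.

For large $l$, the event in Step 1 contains a sample for which $\hat B$ is within $\delta$ of $B^*$ and the empirical distribution is within $\delta$ of $P$ in quadratic Wasserstein distance. Let $\delta\to0$ and use compactness in the Hausdorff metric. We obtain a deterministic regular sequence along which $\hat B\to B^*$ and the scaled samples converge to a set $K$ with
$$K_0\subset K\subset K_0\cup\{|\zeta|\le1/c\}.$$
If $K_0$ satisfies (N), so does $K$, and Proposition A.1 gives $B^*\in\mathcal S_K$.

Taking $K_0$ to be the whole sphere gives $\gamma_K(M)=\operatorname{tr}M$ on positive semidefinite matrices. By (13), $B^*=B_{(r)}$. It remains to find another $K_0$ for which $B_{(r)}\notin\mathcal S_K$.

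*Step 3: a configuration that excludes $B_{(r)}$.* Define the quadratic forms
$$G_j=-\frac{2x_jy_j}{1-\rho_j},\qquad G=\sum_{j\in\mathcal J}G_j.$$
By (11), $G\le|\zeta|^2$. Let $w$ be the unit vector in the $(u_1,v_1)$ plane with $y_1(w)=0<x_1(w)$. For $0<\epsilon<1$, put $k=e_{r+1}+\epsilon w$ and
$$K_0=\{k/|k|\}\cup\{e_{r+2},\dots,e_{r+s}\}\cup\{\zeta:|\zeta|=1,\ G(\zeta)\le c^{-2}\}.$$

To check (N), note that $G$ vanishes on every coordinate axis of $z$. So $K_0$ contains all directions near these axes. Let $M_0$ be the identity matrix in the coordinates $z$. If $M_0$ were not interior, some nonzero quadratic form would be nonnegative near all the axes and have nonpositive trace in those coordinates. It would then vanish, with a local minimum, on each axis. Its gradient would vanish on a basis, so the form would be zero, a contradiction.

Next take $M=m_{r+1}kk^T+\sum_{j=r+2}^{r+s}m_je_je_j^T$. All rows of $(\Sigma+M)_{xy}$ after the $r$th vanish. Hence
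$$\Gamma_K\le m+\epsilon^2m_{r+1}. \tag{17}$$

At $k$, the form $x_1y_{r+1}$ equals $-\kappa\epsilon$, where $\kappa=x_1(w)\{(1-\rho_{r+1})/2\}^{1/2}>0$. Put
$$G^\star=G+\eta\,(x_1y_{r+1}+\kappa\epsilon G_{r+1}).$$
This form equals one at $k$ and at $e_{r+2},\dots,e_{r+s}$, and $|k|>1$. At every other point of $K$ we have $G\le c^{-2}$. So $G^\star\le1$ on $K$ for some $\eta>0$ that does not depend on $\epsilon$.

For a quadratic form $F$ and $M'=\sum_j\mu_jk_jk_j^T$, write $\langle F,M'\rangle=\sum_j\mu_jF(k_j)$. Suppose that $\gamma_K(M')<\infty$ and $\mathcal B(\Sigma+M')=B_{(r)}$. Then the last $q-r$ columns of $(\Sigma+M')_{xy}$ vanish. This gives $\langle G_j,M'\rangle=m_j$ and $\langle x_1y_{r+1},M'\rangle=0$. Therefore
$$\gamma_K(M')\ge\langle G^\star,M'\rangle=m+\eta\kappa\epsilon\,m_{r+1}.$$
For $\epsilon<\eta\kappa$, this exceeds the bound (17). Thus $B_{(r)}\notin\mathcal S_K$, contradicting Step 2. ∎

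### A.4. Proof of Theorem 3

*Part (a).* As in the unbounded case of Theorem 2, (C2) holds with $K=\{(\xi,\eta):|\xi|^2+|\eta-B_0^T\xi|^2\le1\}$. Condition (C3) holds because $R$ is positive and unbounded. Spherical symmetry gives $\alpha(B)=0$ and $D(B)=\tfrac12E|x_1|(\delta_1,\dots,\delta_q)$.

Minimizing over $\eta$ in (6) shows that $\xi\omega^T/2$ is a generator of $H(B)$ exactly when $N_\omega(-\xi)\le1$. Each $N_\omega$ is convex and positively homogeneous. So the gauge of $H(B)$ at $-D(B)$ is (8).

*Part (b).* Changing the sign of $y_2$ if necessary, assume that $b_1^Tb_2>0$. Put
$$b_\pm=\epsilon(b_1\pm b_2)/2,\qquad\Delta_\pm=(\Delta_1\pm\Delta_2)/2,\qquad\delta_\pm=(\delta_1\pm\delta_2)/2.$$
Then $\vartheta=|b_-|/|b_+|<1$ does not depend on $\epsilon$. Since $N_{-\omega}(-\xi)=N_\omega(\xi)$, subadditivity reduces (8) to
$$F:=\Gamma(B)/E|x_1|=N_{(1,1)}(\delta_+)+N_{(1,-1)}(\delta_-).$$
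We have $F\ge\max_k|\delta_k|$, and $F=O(\epsilon)$ at $B=0$. So every minimizer has $|\Delta_k|=O(\epsilon)$, and we restrict attention to such matrices.

On this region, the map $\Delta\mapsto\Delta/(1+|\Delta|^2)^{1/2}-\Delta$ is odd and has Lipschitz constant $O(\epsilon^2)$. Hence
$$N_{(1,1)}(\delta_+)\ge|\delta_+|\ge(1-C\epsilon^2)|\Delta_+|.$$
For fixed $\Delta_-$, the term $N_{(1,-1)}(\delta_-)$ is the length of the vector $(\delta_-,(\Delta_1^T\delta_-)_+,(-\Delta_2^T\delta_-)_+)$. This vector is $C\epsilon$-Lipschitz in $\Delta_+$. At $\Delta_+=0$ its length is $f(|\Delta_-|)$, where
$$f(t)=t\{(1+2t^2)/(1+t^2)\}^{1/2}.$$
The function $f$ is strictly increasing, with $f'(t)=1+O(t^2)$. Thus
$$F\ge f(|\Delta_-|)+(1-C\epsilon)|\Delta_+|, \tag{18}$$
with equality when $\Delta_+=0$.

Let $t_0$ be the distance from $b_-$ to the line through $b_+$. The columns of $B$ lie on some line through the origin, making an angle $\chi\in[0,\pi/2]$ with the line through $b_+$. Then $|\Delta_+|\ge|b_+|\sin\chi$ and
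$$|\Delta_-|\ge t_0-|b_-|\sin\chi\ge t_0-\vartheta|\Delta_+|.$$
Substituting in (18) gives
$$F\ge f(t_0)+(1-\vartheta-C'\epsilon)|\Delta_+|.$$
Projecting $B_0$ on the line through $b_+$ attains the value $f(t_0)$. For small $\epsilon$, every minimizer therefore has $\Delta_+=0$. Its columns then lie on the line through $b_+$, and strict monotonicity of $f$ makes the projection the only minimizer. Part (a) completes the proof. ∎
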